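\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\td}{{\theta^\dagger}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{Margin Bounds for Non-smooth Predictors:\\ A Short Proof and a Smaller Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Banerjee, Chen and Zhou gave a de-randomized PAC-Bayes margin bound for deterministic ReLU-nets. Their proof develops Hoeffding and Hanson--Wright inequalities for Gaussian vectors with dependent masks. We prove their theorem, with all its constants and quantifiers, from the mean value inequality. The proof also shows that the stated bound is always at least one, because it asks for a margin larger than any output of the network. We therefore give a second short argument that does not rely on this fact. It proves a sharper form of their comparison between stochastic and deterministic predictors, using only two moments of the masked noise and ordinary Gaussian concentration. The comparison leads to a generalization bound with a smaller margin, which can tend to zero as the sample grows.
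\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

PAC-Bayes bounds control the error of a predictor with random weights, while training usually returns a single weight vector. Margins connect the two: if noise in the weights rarely moves the output far, then a bound for the noisy predictor transfers to the trained one \citep{lash02,mcda03}. For ReLU-nets the transfer is delicate, since the noise also changes which edges are active. \citet{bcz20} carry it out by viewing a ReLU-net, at each input, as a linear deep net (LDN) with some edges removed. Their main result (their Theorem~4) is a margin bound in terms of the gradient and Hessian of the LDN.

This paper has two parts. The first is a complete proof of that theorem in a few lines. The second is a short proof of the de-randomization step that takes up most of the original argument.

\subsection{The Bound with the Original Margin}
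Let $\psi^\td$ be the trained net of depth $k$, let $\cP$ be a prior, and let $\cQ$ be a Gaussian posterior centered at $\td$. With the confidence term left out, the theorem has the form
\[
\ell_0(\psi^\td,D)\le a\,\ell_{\gamma+2\varrho_k}(\psi^\td,S)+\frac{b}{2n}KL(\cQ\|\cP)+c_0e^{-\min(c_2\gamma^2,c_1\gamma)}.
\]
Here $a\ge1$, and the extra margin satisfies $\varrho_k\ge G\|\td\|_2$, where $G$ bounds the gradient of the LDN with respect to its weights. We observe that $G\|\td\|_2$ also bounds the output of the net. So the empirical margin loss equals one, and the inequality holds for every sample. This proves the theorem, and it shows that the theorem as stated gives no information about generalization.

\subsection{De-randomization with a Smaller Margin}
The original proof goes through a two-sided comparison of $\cQ$ with $\psi^\td$ (their Theorem~3), which the observation above does not settle. The obstacle there is that the masked noise has dependent coordinates, so that linear and quadratic forms in it need new tail bounds. We avoid both tail bounds by treating fluctuation and bias separately.
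\begin{itemize}
\item The output is a Lipschitz function of the \emph{unmasked} noise, whose coordinates are independent. It therefore concentrates around its mean.
\item The masks matter only for locating the mean, and for that their first two moments suffice.
\end{itemize}
The tail is then purely Gaussian. Moreover, for $p$ weights with posterior variances at most $\sigma^2$, the extra margin can be reduced to $G\min\{\|\td\|_2,\sigma\sqrt p\}$, which vanishes with the noise.

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:orig} contains the whole proof of the main theorem. Section~\ref{sec:small} presents the de-randomization, with two standard tools in Appendix~\ref{app:tools} and the remaining proofs in Appendix~\ref{app:proofs}. Section~\ref{sec:conc} concludes.

\medskip
\noindent\textbf{Notation.} We keep the notation of \citet{bcz20}. Inputs lie in $\cX\subseteq\R^d$, labels in $\{-1,+1\}$, and parameters in $\R^p$. The sample $S$ consists of $n$ independent draws from $D$ and is identified with its empirical distribution. For a distribution $W$ of labeled points and $\beta\in\R$, put
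\[
\ell_\beta(\psi^\theta,W)=\P_{(x,y)\sim W}\big[y\psi^\theta(x)\le\beta\big],
\qquad
\ell_\beta(\cQ,W)=\E_{\theta\sim\cQ}\,\ell_\beta(\psi^\theta,W).
\]
The coordinatewise product is $\odot$. Given $\sigma>0$, a posterior is \emph{admissible} for $\td$ if it equals $\cN(\td,\diag(\nu_j^2))$ with $0<\nu_j\le\sigma$ for all $j$. For $\eta\in(0,1)$, put
\[
a_\eta=\frac{\log(1/\eta)}{1-\eta},\qquad b_\eta=\frac1{1-\eta}.
\]

\section{Related Work}
\label{sec:related}

\noindent\textbf{De-randomization by Margins.} Placing the margin loss of a stochastic predictor between two margin losses of a deterministic one is a method of \citet{lash02} and \citet{mcda03}. \citet{nebh18} applied it to ReLU-nets through a perturbation bound in spectral norms. \citet{bigu22} made it a general recipe for predictors that concentrate around their average. Section~\ref{sec:small} follows that recipe. The additional step is to bound the distance from the average to the trained net.

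\medskip
\noindent\textbf{De-randomization by Smoothness.} From \citet{bcz20} we take the masked LDN representation, the observation that an edge's status depends only on earlier layers, and the split of a perturbation into a change of mask and masked noise. \citet{lcg26} obtain bounds for smooth losses and predictors from the Jensen gap of the loss. Our bias is the Jensen gap of the output. We know of no other proof of the theorem of \citet{bcz20}, and of no earlier remark that its empirical term equals one.

\medskip
\noindent\textbf{Structure of ReLU-nets.} \citet{lprs19} relate the output of a ReLU-net to its gradient by an Euler-type identity. It is standard that a continuous selection from finitely many Lipschitz functions is Lipschitz \citep{scho12}; we include the proof. The estimate $G\sigma\sqrt p$ for the bias of Gaussian smoothing is also standard \citep{nesp17}.

\section{Bounds with the Original Margin}
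\label{sec:orig}

Let $\psi^\theta$ be a ReLU-net of depth $k\ge2$, and let $\phi^\theta$ be the LDN with the same architecture. At input $x$, call an edge inactive if it leaves a hidden unit whose pre-activation is at most zero. Let $\xi_x^\theta\in\{0,1\}^p$ vanish exactly on the inactive edges. Then
\begin{equation}
\psi^\theta(x)=\phi^{\theta\odot\xi_x^\theta}(x).
\label{eq:rep}
\end{equation}
Order the parameters layer by layer. Apart from \eqref{eq:rep}, our theorems use only three immediate properties of such nets:
\begin{itemize}
\item[(R1)] $\phi^0(x)=0$;
\item[(R2)] $\psi^\theta(x)$ is continuous in $\theta$;
\item[(R3)] the $j$-th coordinate of $\xi_x^\theta$ is a measurable function of $x,\theta_1,\dots,\theta_{j-1}$.
\end{itemize}
The present section needs only (R1). The following is Assumption~1 of \citet{bcz20}.

\begin{assumption}
\label{asmp}
The map $\theta\mapsto\phi^\theta(x)$ is twice differentiable, and for all $\theta$ and $x$,
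\begin{enumerate}
\item $\|\nabla\phi^\theta(x)\|_2\le G$, where $G>0$;
\item $-H\preceq\nabla^2\phi^\theta(x)\preceq H$, for a fixed matrix $H\succeq0$ with $\|H\|_2\le\zeta$.
\end{enumerate}
Write $\kappa=\|H\|_F^2/\|H\|_2^2$ and $\alpha=\tr(H)/\|H\|_2$.
\end{assumption}

\subsection{Bounds for Trained vs.\ Zero Predictors}

\begin{lemma}
\label{lem:out}
Under Assumption~\ref{asmp}(1), $|\psi^\theta(x)|\le G\|\theta\|_2$ for all $\theta$ and $x$.
\end{lemma}
\begin{proof}
By \eqref{eq:rep}, (R1) and the mean value inequality,
\[
|\psi^\theta(x)|=\big|\phi^{\theta\odot\xi_x^\theta}(x)-\phi^0(x)\big|\le G\|\theta\odot\xi_x^\theta\|_2\le G\|\theta\|_2.\qedhere
\]
\end{proof}

\subsection{Main Result: The Bound as Stated}

\begin{theorem}[Theorem~4 of \citealp{bcz20}]
\label{thm:main}
Suppose Assumption~\ref{asmp} holds. Fix a Gaussian prior $\cP$, $\sigma>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $S$, simultaneously for all $\td$, all admissible $\cQ$, all $\eta\in(0,1)$ and all $\gamma>6\sigma^2\zeta\alpha$,
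\begin{equation}
\ell_0(\psi^\td,D)\le a_\eta\,\ell_{\gamma+2\varrho_k}(\psi^\td,S)+\frac{b_\eta}{2n}KL(\cQ\|\cP)
+d_\eta e^{-\min(c_2\gamma^2,c_1\gamma)}+b_\eta\frac{\log(1/\delta)}{n}.
\label{eq:main}
\end{equation}
Here $\varrho_2=\frac32G\|\td\|_2$, $\varrho_k=G\|\td\|_2+\frac12\zeta\|\td\|_2^2$ for $k>2$, $d_\eta=6(a_\eta+1)$, and
\[
c_1=\frac1{12\sigma^2\zeta},\qquad
c_2=\min\left\{\frac1{18\sigma^2G^2},\ \frac1{18\sigma^2\zeta^2\|\td\|_2^2},\ \frac1{72\sigma^4\kappa\zeta^2}\right\}.
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:out}, every labeled point satisfies $y\psi^\td(x)\le G\|\td\|_2\le\gamma+2\varrho_k$. Hence $\ell_{\gamma+2\varrho_k}(\psi^\td,S)=1$. Since $\log(1/\eta)\ge1-\eta$, the first term on the right of \eqref{eq:main} is at least one. The other terms are nonnegative, and the left side is a probability. So \eqref{eq:main} holds for every $S$.
\end{proof}

The original statement also calls the bound scale-invariant. This refers to the standard fact that $KL(\cQ\|\cP)$ is unchanged when one invertible rescaling is applied to both measures.

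Assumption~\ref{asmp} is very strong. A nonzero LDN without biases has unbounded gradient, since $\nabla\phi^{\lambda\theta}=\lambda^{k-1}\nabla\phi^\theta$, and \citet{bcz20} propose to enforce the assumption by truncation. The proof above makes no use of this conflict. It covers truncated nets that do satisfy the assumption, such as those of Example~\ref{ex:trunc} below.

For plain ReLU-nets the proof also survives a local reading of the assumption. Let $v=\td\odot\xi_x^\td$, and let $w$ be the last-layer block of $v$. The LDN is linear in that block, so
\[
|\psi^\td(x)|=|\langle w,\nabla_w\phi^v(x)\rangle|\le\|\nabla\phi^v(x)\|_2\,\|\td\|_2 .
\]
Thus the empirical term is one as soon as $G$ bounds the gradients at the trained weights on the training inputs. In particular, rescaling the weights does not help. There is no contradiction with the experiments of \citet{bcz20}, which evaluate the empirical loss at margin $\gamma$, without $2\varrho_k$.

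\section{Bounds with a Smaller Margin}
\label{sec:small}

We now prove the de-randomization step itself, and use it to obtain a bound that can be less than one.

\subsection{Bounds for Stochastic vs.\ Deterministic Predictors}

This subsection uses neither Lemma~\ref{lem:out} nor (R1).

\begin{theorem}
\label{thm:derand}
Suppose Assumption~\ref{asmp} holds, and let $\cQ$ be admissible for $\td$. Let $t>0$ and
\begin{equation}
r\ \ge\ \min\Big\{G\|\td\|_2+\tfrac12\sigma^2\tr(H),\ \ G\sigma\sqrt p\Big\}.
\label{eq:r}
\end{equation}
Put $\varepsilon_t=\exp\big(-t^2/(2\sigma^2G^2)\big)$. Then, for every $W$ and every $\beta\in\R$,
\begin{align}
\ell_\beta(\cQ,W)&\le\ell_{\beta+r+t}(\psi^\td,W)+\varepsilon_t,\label{eq:swd}\\
\ell_\beta(\psi^\td,W)&\le\ell_{\beta+r+t}(\cQ,W)+\varepsilon_t.\label{eq:dws}
\end{align}
If $r\ge G\sigma\sqrt p$, only Assumption~\ref{asmp}(1) is needed.
\end{theorem}

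The proof is in Appendix~\ref{app:proofs}. For each fixed mask the output is $G$-Lipschitz in $\theta$, and the net passes continuously from one mask to another. So the net itself is $G$-Lipschitz in $\theta$, which gives the tail $\varepsilon_t$ around the mean. To locate the mean, we first restore the original mask on $\td$, at a cost of $G\|\td\|_2$. The remaining perturbation has centered, uncorrelated coordinates, so it moves the mean by at most $\frac12\sigma^2\tr(H)$.

Theorem~\ref{thm:derand} contains Theorem~3 of \citet{bcz20}. Written in terms of $\gamma>6\sigma^2\zeta\alpha$, that result asserts \eqref{eq:swd} and \eqref{eq:dws} with margin shift $\gamma/2+\varrho_k$ and error $6e^{-\min(c_2\gamma^2,c_1\gamma)}$. Since $\tr(H)\le\zeta\alpha$, we have $\frac12\sigma^2\tr(H)<\gamma/12$. We may therefore take $r=\varrho_k+\gamma/6$ and $t=\gamma/3$. The shift is then the same, and the error is
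\[
e^{-\gamma^2/(18\sigma^2G^2)}\le e^{-\min(c_2\gamma^2,c_1\gamma)}.
\]

\subsection{Main Result: A Bound That Can Be Small}

Fix $\cP,\sigma,\eta,r$ and $t$ before training. Apply \eqref{eq:dws} on $D$, then Catoni's bound (Fact~\ref{fact:pb}) at margin $r+t$, and then \eqref{eq:swd} on $S$. With probability at least $1-\delta$, for all $\td$ satisfying \eqref{eq:r} and all admissible $\cQ$,
\begin{align}
\ell_0(\psi^\td,D)&\le\ell_{r+t}(\cQ,D)+\varepsilon_t\nonumber\\
&\le a_\eta\,\ell_{r+t}(\cQ,S)+b_\eta\frac{KL(\cQ\|\cP)+\log(1/\delta)}n+\varepsilon_t\nonumber\\
&\le a_\eta\,\ell_{2r+2t}(\psi^\td,S)+b_\eta\frac{KL(\cQ\|\cP)+\log(1/\delta)}n+(a_\eta+1)\varepsilon_t.
\label{eq:chain}
\end{align}

This is the route of the original proof. For a fixed $R$ and $\gamma>6\sigma^2\zeta\alpha$, the choice $r=GR+\gamma/6$, $t=\gamma/3$ covers all $\|\td\|_2\le R$, with margin $\gamma+2GR$. The original proof takes this step at the sample-dependent margin $\gamma/2+\varrho_k$, which Fact~\ref{fact:pb} does not allow. The second entry of the minimum in \eqref{eq:r} does not depend on $\td$, so it avoids this difficulty.

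\begin{theorem}
\label{thm:small}
Suppose Assumption~\ref{asmp}(1) holds. Fix any prior $\cP$, any $\sigma,\gamma>0$ and any $\eta,\delta\in(0,1)$. With probability at least $1-\delta$, for all $\td$ and all admissible $\cQ$,
\[
\ell_0(\psi^\td,D)\le a_\eta\,\ell_{\gamma+2\varrho}(\psi^\td,S)+b_\eta\frac{KL(\cQ\|\cP)+\log(1/\delta)}n+(a_\eta+1)e^{-\gamma^2/(8\sigma^2G^2)},
\]
where $\varrho=G\min\{\|\td\|_2,\sigma\sqrt p\}$.
\end{theorem}
\begin{proof}
Take $r=G\sigma\sqrt p$ and $t=\gamma/2$ in \eqref{eq:chain}. This gives the claim for all $\td$ with $\|\td\|_2\ge\sigma\sqrt p$. For the other $\td$, the empirical margin loss is one by Lemma~\ref{lem:out}, and $a_\eta\ge1$.
\end{proof}

Compared with \eqref{eq:main}, the extra margin satisfies $\varrho\le\varrho_k$ and the exponential term is smaller. Neither the Hessian bound nor the condition $\gamma>6\sigma^2\zeta\alpha$ is needed. In two respects Theorem~\ref{thm:small} claims less than Theorem~\ref{thm:main}: $\eta$ and $\gamma$ are fixed in advance, and the divergence has coefficient $b_\eta/n$ in place of $b_\eta/(2n)$. Both come from Fact~\ref{fact:pb}. The second does not affect the explicit bounds of \citet{bcz20}, because the expression that their examples call $KL(\cQ\|\cP)$ is twice the divergence.

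\begin{example}
Let $h_j$ be the $j$-th diagonal entry of the Hessian of the training loss. Take $\cP=\cN(\theta_0,\sigma^2I)$ and $\nu_j^2=1/\max\{h_j,1/\sigma^2\}$. Then
\[
2KL(\cQ\|\cP)=\sum_{j=1}^p\Big(\frac{\nu_j^2}{\sigma^2}-1+\log\frac{\sigma^2}{\nu_j^2}\Big)+\frac{\|\td-\theta_0\|_2^2}{\sigma^2}.
\]
Since $\nu_j\le\sigma$, the divergence term in Theorem~\ref{thm:small} is at most
\[
\frac{b_\eta}{2n}\bigg(\sum_{j=1}^p\log\max\{\sigma^2h_j,1\}+\frac{\|\td-\theta_0\|_2^2}{\sigma^2}\bigg).
\]
These are the effective curvature and $L_2$ terms of \citet{bcz20}, with the same coefficient.
\end{example}

\begin{example}
\label{ex:trunc}
Let $\cX$ be bounded. Let $s:\R\to\R$ be a $C^2$ function with $s,s',s''$ bounded and $s(w)=w$ on an interval $[-B,B]$. Give the ReLU-net and the LDN the weights $s(\theta_j)$. Nets with all weights in $[-B,B]$ are unchanged. Since $s(0)=0$, \eqref{eq:rep} and (R1)--(R3) still hold, and Assumption~\ref{asmp} holds with $H=\zeta I$ for some finite $G$ and $\zeta$.

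Suppose that $y\psi^\td(x)>2\gamma$ almost surely under $D$, for some fixed $\td$ and $\gamma$. Take
\[
\sigma=\frac{\gamma}{2G\sqrt{p+2\log n}},\qquad \cP=\cN(0,\sigma^2I),\qquad \cQ=\cN(\td,\sigma^2I).
\]
Then $2\varrho\le\gamma$, so the empirical term in Theorem~\ref{thm:small} vanishes. The exponential is at most $1/n$, and the divergence is $2G^2\|\td\|_2^2(p+2\log n)/\gamma^2$. For a fixed net, the bound is thus $O(\log n/n)$.
\end{example}

\begin{example}
For plain ReLU-nets, a local condition can replace Assumption~\ref{asmp} in Theorem~\ref{thm:small}. Fix $G$ in advance, and restrict to those $\td$ for which
\[
|\psi^\theta(x)-\psi^\td(x)|\le G\|\theta-\td\|_2
\quad\text{whenever } x\in\cX \text{ and } \|\theta-\td\|_2\le\sigma\sqrt p+\frac{\gamma}{2G}.
\]
By Fact~\ref{fact:gauss} applied to $\|\theta-\td\|_2$, a draw from $\cQ$ leaves this ball with probability at most $\varepsilon_{\gamma/2}$. Inside the ball, the output moves by at most $G\sigma\sqrt p+\gamma/2$. This gives \eqref{eq:swd} and \eqref{eq:dws} for the values of $r$ and $t$ used in the proof. If $\|\td\|_2<\sigma\sqrt p$, the ball contains $0$, which gives the conclusion of Lemma~\ref{lem:out} at $\td$.
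\end{example}

\section{Conclusions}
\label{sec:conc}

The margin bound of \citet{bcz20} for ReLU-nets follows from the mean value inequality, because its extra margin is at least as large as the output of the net. The de-randomization behind it holds in a sharper form and needs no concentration theory for dependent vectors. The resulting bound can be small, but its margin then involves $\sigma\sqrt p$. We do not claim that it is numerically useful for over-parameterized nets.

\appendix

\section{Gaussian Concentration and PAC-Bayes: Standard Results}
\label{app:tools}

Section~\ref{sec:small} relies on two published results. Theorem~\ref{thm:main} uses neither.

\begin{fact}[{\citealp[Theorem~5.6]{blm13}}]
\label{fact:gauss}
If $Z\sim\cN(0,I_p)$ and $f:\R^p\to\R$ is $L$-Lipschitz, then $\P[f(Z)-\E f(Z)\ge t]\le e^{-t^2/(2L^2)}$ for all $t>0$.
\end{fact}

\begin{fact}[{\citealp[Theorem~1.2.6]{cato07}}]
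\label{fact:pb}
Fix a prior $\cP$, a margin $\beta\in\R$ and $\eta,\delta\in(0,1)$. With probability at least $1-\delta$ over $S$, every distribution $\cQ$ on the parameters satisfies
\[
\ell_\beta(\cQ,D)\le a_\eta\,\ell_\beta(\cQ,S)+b_\eta\frac{KL(\cQ\|\cP)+\log(1/\delta)}n.
\]
\end{fact}

This is Catoni's inequality at inverse temperature $n\log(1/\eta)$, simplified by $1-e^{-u}\le u$.

\section{De-randomized Margin Bounds: Proof of Theorem~\ref{thm:derand}}
\label{app:proofs}

\begin{lemma}
\label{lem:lip}
Under Assumption~\ref{asmp}(1), the map $\theta\mapsto\psi^\theta(x)$ is $G$-Lipschitz for every $x$.
\end{lemma}
\begin{proof}
Fix $\theta,\theta'$ and put $L=G\|\theta'-\theta\|_2$. For $\tau\in[0,1]$ and $\xi\in\{0,1\}^p$, let
\[
\theta(\tau)=\theta+\tau(\theta'-\theta),\qquad g(\tau)=\psi^{\theta(\tau)}(x),\qquad g_\xi(\tau)=\phi^{\theta(\tau)\odot\xi}(x).
\]
Each $g_\xi$ is $L$-Lipschitz, and $g$ is continuous by (R2). Let $\tau_0$ be the largest $\tau\in[0,1]$ with $|g(\tau)-g(0)|\le L\tau$, and suppose $\tau_0<1$. There are finitely many masks, so by \eqref{eq:rep} one $g_\xi$ agrees with $g$ along a sequence $\tau_1>\tau_2>\cdots$ tending to $\tau_0$. By continuity it also agrees with $g$ at $\tau_0$. Then $|g(\tau_1)-g(0)|\le L(\tau_1-\tau_0)+L\tau_0=L\tau_1$, contradicting the choice of $\tau_0$. Hence $\tau_0=1$.
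\end{proof}

\begin{lemma}
\label{lem:bias}
In the setting of Theorem~\ref{thm:derand}, $\big|\E_{\theta\sim\cQ}\,\psi^\theta(x)-\psi^\td(x)\big|\le r$ for every $x$.
\end{lemma}
\begin{proof}
Write $\theta=\td+\Delta$. By Lemma~\ref{lem:lip}, the left side is at most $G\,\E\|\Delta\|_2\le G\sigma\sqrt p$. This uses only Assumption~\ref{asmp}(1).

For the other entry of the minimum in \eqref{eq:r}, put $\xi=\xi_x^\theta$, $u=\Delta\odot\xi$ and $v=\td\odot\xi_x^\td$. The vector $\theta\odot\xi-(v+u)=\td\odot(\xi-\xi_x^\td)$ has norm at most $\|\td\|_2$, so
\[
\big|\psi^\theta(x)-\phi^{v+u}(x)\big|\le G\|\td\|_2 .
\]
Since $\phi^v(x)=\psi^\td(x)$, Taylor's theorem at the non-random point $v$ gives
\[
\big|\phi^{v+u}(x)-\psi^\td(x)-\langle\nabla\phi^v(x),u\rangle\big|\le\tfrac12u^THu .
\]
By (R3), $\xi_j$ and $u_1,\dots,u_{j-1}$ are functions of $\Delta_1,\dots,\Delta_{j-1}$. The coordinate $\Delta_j$ is centered and independent of these. Hence $\E u_j=0$, and $\E u_iu_j=0$ for $i<j$. Also $\E u_j^2\le\sigma^2$ and $H_{jj}\ge0$. Therefore
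\[
\E\langle\nabla\phi^v(x),u\rangle=0,\qquad \E\,u^THu=\sum_{j=1}^pH_{jj}\,\E u_j^2\le\sigma^2\tr(H).
\]
Adding the two estimates and taking expectations bounds the left side by $G\|\td\|_2+\frac12\sigma^2\tr(H)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:derand}]
Fix $(x,y)$. Write $\theta=\td+\diag(\nu_j)Z$ with $Z\sim\cN(0,I_p)$, and let $X=y\psi^\theta(x)-y\psi^\td(x)$. By Lemma~\ref{lem:lip}, $X$ is a $\sigma G$-Lipschitz function of $Z$. By Lemma~\ref{lem:bias}, $|\E X|\le r$. Fact~\ref{fact:gauss}, applied to $-X$ and to $X$, gives
\[
\P[X<-r-t]\le\varepsilon_t,\qquad \P[X>r+t]\le\varepsilon_t .
\]
For every $\theta$ we have
\begin{align*}
\mathbf 1[y\psi^\theta(x)\le\beta]&\le\mathbf 1[y\psi^\td(x)\le\beta+r+t]+\mathbf 1[X<-r-t],\\
\mathbf 1[y\psi^\td(x)\le\beta]&\le\mathbf 1[y\psi^\theta(x)\le\beta+r+t]+\mathbf 1[X>r+t].
\end{align*}
Averaging over $\theta\sim\cQ$ and $(x,y)\sim W$ gives \eqref{eq:swd} and \eqref{eq:dws}.
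\end{proof}

\end{document}
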